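\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Ps}{P_{\mathrm s}}
\newcommand{\Ks}{K_{\mathrm s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\BR}{BR}

\title{On Symmetric Linear Quadratic Games with a Shared Actuator:\\
A Large-Population Folk Theorem for Generic Underactuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stationary linear feedback Nash equilibria (FNE) of discounted discrete-time linear-quadratic games in which $N$ identical players, with positive definite weights, share the actuator of a controllable system of arbitrary order. We prove that there is exactly one symmetric FNE and that the finite-horizon equilibria with a common terminal cost converge to it geometrically. Its Community Cost is at most $N^2/(2N-1)$ times the optimum, which is sharp, and for a fixed system the ratio tends to one as $N\to\infty$. The rest of the equilibrium set depends on actuation. With as many inputs as states, there is no other FNE for large $N$. With fewer inputs than states, and for a generic state weight and initial state, a folk theorem holds: for large $N$, any given open subinterval of $(1,\infty)$ contains the cost ratios of exponentially many FNE. This is true even for open-loop stable systems, and it persists under small heterogeneity of the state weights. The symmetric FNE nevertheless is locally attractive under damped best-response dynamics for large $N$. Hence the equivalence between attractiveness and uniqueness known for scalar two-player games does not extend to this class.
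\end{abstract}

\section{Introduction}
Linear--Quadratic (LQ) games~\cite{basar,engwerda_book} are the basic model of several self-interested agents acting on one dynamical system. Their infinite-horizon feedback Nash equilibria (FNE) solve coupled Riccati equations, whose solution set is understood mainly when the state is scalar~\cite{engwerda16,nortmann23,salizzoni25,nortmann25}. For two identical players in the discounted scalar game, Cavalagli, Bemporad, and Zanon~\cite{cbz2} obtained a complete description. There is one symmetric FNE, two further ``hyperbolic'' FNE appear exactly when the system is sufficiently unstable, and the symmetric FNE attracts the best-response dynamics when it is unique and repels them otherwise. The same authors compare the equilibria through their Community Cost, treat $N$ scalar players in~\cite{cbzN}, and point out in~\cite{cbz2} that higher dimensions may call for another method. Much less is known there. Convergence of the coupled Riccati recursion is usually assumed~\cite{huang} and can fail in simulations~\cite{bridging}, and the convergence of learning dynamics is analyzed locally around a given FNE~\cite{thommes}. Efficiency bounds are available for scalar differential games~\cite{basarzhu}, while the large-population analyses in~\cite{papa,bardi} concern continuous-time players with individual states. In particular, it is not clear whether the scalar equilibrium set is representative of what happens in higher dimension.

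This paper answers that question for identical players who share the actuator of a controllable system. In Section~\ref{sec:char} we show that existence and uniqueness of the symmetric FNE hold in every dimension, and that fully actuated systems, like scalar ones, have no other FNE when $N$ is large. Our main result, Theorem~\ref{thm:folk}, shows that underactuated systems behave in the opposite way, whether or not they are stable. For a generic state weight and initial state, they have exponentially many FNE, whose Community Costs become dense in the whole half-line above the optimum as $N\to\infty$. We call this a folk theorem for the Community Cost. The classical folk theorem relies on history-dependent punishments and patient players~\cite{fudenberg}, and the continuum of equilibria in~\cite{tsutsui} relies on nonlinear strategies. Here the strategies are linear and memoryless, and the discount factor is arbitrary. In Section~\ref{sec:BR} we prove that the symmetric FNE is locally attractive for large $N$, even though it need not be unique. In Section~\ref{sec:cc} we determine its worst-case efficiency and give a closed-form three-player example.

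\section*{Notation}
We write $X^\top$ for the transpose, $\|X\|$ for the spectral norm, and $\succeq$, $\succ$ for the order of symmetric matrices. A matrix is Schur if its eigenvalues lie in the open unit disc. For a Schur matrix $F$, we let $\Ly_F(W)=\sum_{t\ge0}(F^\top)^tWF^t$, which is the unique solution of $P=W+F^\top PF$. With $B$ the input matrix, we set $S=BB^\top$ and $\Gamma_F(W)=B^\top\Ly_F(W)F$.

\section{Problem Statement}
Consider $N\ge2$ players with inputs $u_{i,t}\in\R^m$, a state $x_t\in\R^n$, and the dynamics and costs
\begin{equation}\label{eq:game}
x_{t+1}=Ax_t+B\sum_{i=1}^Nu_{i,t},\qquad
J_i=\sum_{t=0}^\infty\gamma^t\left(x_t^\top Q_ix_t+u_{i,t}^\top Ru_{i,t}\right).
\end{equation}
Throughout, $(A,B)$ is controllable, $B$ has rank $m$, $Q_i\succ0$, $R\succ0$, and $\gamma\in(0,1]$. Unless stated otherwise the game is \emph{symmetric}, that is, $Q_i=Q$ for all $i$. The system is \emph{fully actuated} if $m=n$ and \emph{underactuated} if $m<n$. The case $n=m=1$ is the game of~\cite{cbz2,cbzN}.

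In the variables $\gamma^{t/2}x_t$ and $\gamma^{t/2}R^{1/2}u_{i,t}$, the data $(A,B,R,\gamma)$ become $(\sqrt\gamma A,\sqrt\gamma BR^{-1/2},I,1)$. We work with these normalized data from now on. Player $i$ uses a policy $u_{i,t}=-K_ix_t$. A profile $\bK=(K_1,\dots,K_N)$ has total gain $K=\sum_iK_i$ and closed-loop matrix $F=A-BK$. The costs are finite for all $x_0$ exactly when $F$ is Schur, and then $J_i=x_0^\top P_ix_0$ with $P_i=\Ly_F(Q_i+K_i^\top K_i)$.

\begin{definition}[Feedback Nash Equilibrium]
A profile $\bK$ is a FNE if $F$ is Schur and no player can lower its cost, for any $x_0$, by changing only its own gain. A FNE is symmetric if all its gains coincide.
\end{definition}

For $\gamma=1$ every FNE stabilizes the original system. For $\gamma<1$ this is the finite-cost notion of~\cite{cbz2}. We use the standard characterization of FNE in the following form.

\begin{proposition}[Characterization of FNE]\label{prop:fne}
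A profile $\bK$ is a FNE if and only if $F$ is Schur and
\begin{equation}\label{eq:fne}
K_i=B^\top P_iF=\Gamma_F(Q_i+K_i^\top K_i),\qquad i=1,\dots,N.
\end{equation}
\end{proposition}
\begin{proof}
Player $i$ faces the regulator problem for the controllable pair $(A_i,B)$, where $A_i=F+BK_i$. The equation $K_i=B^\top P_iF$ is equivalent to $K_i=(I+B^\top P_iB)^{-1}B^\top P_iA_i$. For this gain, the Lyapunov equation of $P_i$ is the algebraic Riccati equation of the regulator problem. The latter has a unique positive semidefinite solution, which determines the unique optimal gain~\cite{bertsekas}.
\end{proof}

As in~\cite{cbz2}, the Community Cost is $CC(\bK,x_0)=\sum_iJ_i=Nx_0^\top Mx_0$, where $M=\frac1N\sum_iP_i$. Let $CC^{\rm opt}(x_0)$ be the minimum of $\sum_iJ_i$ over all inputs. For $x_0\ne0$ we define the \emph{cost ratio}
\[
\varphi(\bK,x_0)=CC(\bK,x_0)/CC^{\rm opt}(x_0)\ge1 .
\]
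For $c>0$, let $\Ric_c(P)=Q+A^\top(P^{-1}+cS)^{-1}A$ be the Riccati map of the regulator problem with stage cost $x^\top Qx+|u|^2/c$. This map is order preserving, and its iterates from any $P\succ0$ converge to the optimal value matrix $\Pi_c$~\cite{bertsekas}. A planner splits the total input equally among the players, so $CC^{\rm opt}(x_0)=Nx_0^\top\Pi_{N^2}x_0$. Large populations are therefore compared with the cheap-control limit, whose elementary properties we record next.

\begin{lemma}\label{lem:cheap}
There is exactly one gain $K_\infty$ such that $F_\infty=A-BK_\infty$ is Schur and $\Gamma_{F_\infty}(Q)=0$. Moreover, $\Pi_c\to\Pi_\infty:=\Ly_{F_\infty}(Q)$ as $c\to\infty$, we have $K_\infty=(B^\top\Pi_\infty B)^{-1}B^\top\Pi_\infty A$, and the derivative of $K\mapsto\Gamma_{A-BK}(Q)$ at $K_\infty$ is invertible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cheap}.
\end{proof}

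\section{Characterization of Feedback Nash Equilibria}\label{sec:char}
\subsection{The Symmetric Equilibrium}
If all players have the value matrix $P$, then~\eqref{eq:fne} gives $F=(I+NSP)^{-1}A$ and $P=\Phi(P)$, where
\begin{equation}\label{eq:Phi}
\Phi(P)=Q+A^\top(I+NPS)^{-1}(P+PSP)(I+NSP)^{-1}A .
\end{equation}
In continuous time the corresponding equation is an ordinary algebraic Riccati equation (see, e.g.,~\cite{engwerda_book}). Equation~\eqref{eq:Phi} is not of that form. It does, however, retain the contraction property of the regulator's Riccati map, which is due to Bougerol~\cite{bougerol} and was established for Thompson's metric in~\cite{leelim}.

\begin{theorem}[Symmetric FNE]\label{thm:sym}
For every $N\ge2$, the symmetric game has exactly one symmetric FNE $\bK_{\rm s}=(\Ks,\dots,\Ks)$. Its value matrix satisfies
\begin{equation}\label{eq:sandwich}
\Pi_{N^2}\preceq\Ps\preceq\Pi_{2N-1}.
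\end{equation}
For every common terminal weight $P^{(0)}\succeq0$, backward induction in the game of horizon $\ell$ yields a unique equilibrium, and this equilibrium is symmetric. Its value matrix satisfies $\|P^{(\ell)}-\Ps\|\le c\rho^\ell$, with constants $c$ and $\rho<1$ that do not depend on $N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

For $n=1$, the first statement recovers the uniqueness results for the symmetric FNE in~\cite{cbz2,cbzN}. The last statement answers, for symmetric games and common terminal weights, the convergence question raised in~\cite{bridging}. We now turn to the asymmetric FNE.

\subsection{Fully Actuated Systems}
\begin{theorem}[Uniqueness]\label{thm:full}
Let $m=n$, $a=\|B^{-1}AB\|$, and $q=\lambda_{\min}(B^\top QB)$. If
\begin{equation}\label{eq:uniq}
1+Nq>(3+2\sqrt2)\,a^2,
\end{equation}
then $\bK_{\rm s}$ is the only FNE of the symmetric game.
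\end{theorem}
\begin{proof}
Use $B^{-1}x$ as the state, so that $B=I$, $\|A\|=a$, and $Q\succeq qI$. Let $e=a^2/(1+Nq)$. At a FNE we have $F=\Sigma^{-1}A$ with $\Sigma=I+\sum_jP_j\succeq(1+Nq)I$, and $K_i^\top K_i\preceq P_i\preceq\Sigma$. Hence
\[
\|F\|\le\frac{a}{1+Nq},\qquad \|K_iF\|^2\le\|A^\top\Sigma^{-1}A\|\le e .
\]
The mean gain $\bar K=(A-F)/N$ satisfies $\|F+\bar K\|\le a$. Set $k_i=K_i-\bar K=(P_i-M)F$. Subtract the average of the Lyapunov equations from the $i$-th one, and multiply by $F$ on the right. This gives
\[
k_i=(F+\bar K)^\top k_iF+k_i^\top K_iF-\frac1N\sum_jk_j^\top K_jF .
\]
Therefore $\max_i\|k_i\|\le(e+2\sqrt e)\max_i\|k_i\|$. Condition~\eqref{eq:uniq} says that $e+2\sqrt e<1$. Thus all $k_i$ vanish, and Theorem~\ref{thm:sym} applies.
\end{proof}

Under full actuation, either many players or a large state weight thus forces uniqueness. We show next that, under underactuation, these same two regimes generically produce multiplicity.

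\subsection{Underactuated Systems}
Let $d=n-m$, and let $B_\perp\in\R^{d\times n}$ have rank $d$ and satisfy $B_\perp B=0$.

\begin{assumption}\label{ass}
$m<n$ and $\det(B_\perp AQ^{-1}B_\perp^\top)\ne0$.
\end{assumption}

The assumption is unaffected by $\gamma$ and $R$. For \emph{every} controllable underactuated pair $(A,B)$, it holds on an open dense set of weights $Q\succ0$ of full measure. To see this, note that $B_\perp A$ has rank $d$ by controllability. Choose $W\succeq0$ whose kernel is a common complement of the ranges of $B_\perp^\top$ and $(B_\perp A)^\top$. Then $\det(B_\perp AWB_\perp^\top)\neq0$, so the determinant in Assumption~\ref{ass} is a nonzero polynomial in $Q^{-1}$.

\begin{theorem}[Folk Theorem]\label{thm:folk}
Under Assumption~\ref{ass}, there is a proper subspace $\mathcal U\subset\R^n$ with the following property. For every $x_0\notin\mathcal U$ and every nonempty open interval $\mathcal I\subset(1,\infty)$, there are $\theta^\star>0$ and $N_0$ such that, for all $N\ge N_0$, the symmetric game has at least $2^{\theta^\star N}$ distinct FNE with
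\[
\varphi(\bK,x_0)\in\mathcal I .
\]
Moreover, there is $\varepsilon>0$, independent of $N$, such that the same conclusion holds for all state weights with $\max_i\|Q_i-Q\|\le\varepsilon$.
\end{theorem}

The proof uses equilibria in which a fraction $\theta$ of the players adopts a gain $K_+$ and the others adopt a gain $K_-$. In the scalar game these are the hyperbolic FNE of~\cite{cbz2,cbzN}. The idea of first fixing the closed loop and then solving for each player also comes from the scalar literature~\cite{engwerda16,nortmann25,cbzN}. For $\theta<1/2$, define
\[
\alpha=\frac{1-\theta}{1-2\theta},\qquad\beta=\frac{\theta}{1-2\theta},\qquad\eta=\alpha\beta .
\]

\begin{lemma}\label{lem:two}
Let $\theta<1/2$ and $h\ge0$, and let $F=A-BK$ be Schur. The system
\begin{equation}\label{eq:two}
K_\pm=\Gamma_F(Q+K_\pm^\top K_\pm),\qquad\theta K_++(1-\theta)K_-=hK
\end{equation}
holds if and only if $K_+=hK+\alpha k$ and $K_-=hK-\beta k$ for some $k\in\R^{m\times n}$ such that
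\begin{subequations}\label{eq:E}
\begin{align}
hK&=\Gamma_F\big(Q+h^2K^\top K+\eta\,k^\top k\big),\label{eq:E1}\\
k&=\Gamma_F\big(k^\top k+h(K^\top k+k^\top K)\big).\label{eq:E2}
\end{align}
\end{subequations}
If $h=1/N$ and $\theta=s/N$ with $s$ a positive integer, then assigning $K_+$ to any $s$ players and $K_-$ to the others gives a FNE, for which
\begin{equation}\label{eq:M}
M=\Ly_F(Q+h^2K^\top K+\eta\,k^\top k).
\end{equation}
\end{lemma}
\begin{proof}
Since $\theta\alpha=(1-\theta)\beta$, the stated form of $K_\pm$ is the general solution of the last equation in~\eqref{eq:two}. We also have $\theta\alpha^2+(1-\theta)\beta^2=\eta$ and $\alpha-\beta=1$. Hence the average of the first two equations with weights $\theta$ and $1-\theta$ is~\eqref{eq:E1}, and their difference divided by $\alpha+\beta$ is~\eqref{eq:E2}. The last claim follows from Proposition~\ref{prop:fne}.
\end{proof}

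The value $h=0$ represents an infinite population. In that case $K_+$ and $K_-$ are multiples of $k$ with opposite signs for $\theta>0$, so the two groups act against each other. Equation~\eqref{eq:E2} then reduces to the following $d\times d$ equation.

\begin{lemma}\label{lem:mirror}
Let $G\in\R^{d\times d}$ be Schur and invertible, let $S_1\succeq0$, and let $(G,S_1)$ be controllable. Then
\begin{equation}\label{eq:mirror}
X=G^\top(X+XS_1X)G
\end{equation}
has exactly one solution $X\succ0$, and this solution depends continuously on $(G,S_1)$. The linearized equation $\Delta=G^\top(\Delta+\Delta S_1X+XS_1\Delta)G$ has only the solution $\Delta=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mirror}.
\end{proof}

Equation~\eqref{eq:mirror} implies that $(I+S_1X)G$ is similar to $G^{-1}$. This reflection of poles is a matrix analogue of the identity $a_{\rm cl}=1/(\gamma a)$ that holds at the hyperbolic FNE of~\cite{cbz2}.

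By a \emph{limit solution} we mean a point $z=(K,k,\theta)$ that solves~\eqref{eq:E} with $h=0$, $F$ Schur, and $0\le\theta<1/2$. We define $M(z)$ by~\eqref{eq:M}. We call $z$ \emph{regular} if the Jacobian of~\eqref{eq:E} with respect to $(K,k)$ and the two linear maps
\begin{equation}\label{eq:frozen}
\delta\mapsto\delta-\Gamma_F(\delta^\top K_\pm+K_\pm^\top\delta)
\end{equation}
are all invertible at $z$. The central step is the construction of an unbounded branch of limit solutions. It follows the pattern of analytic global continuation~\cite{buffoni}, in an algebraic form.

\begin{proposition}[Global branch]\label{prop:branch}
Under Assumption~\ref{ass}, there is a connected set $\mathcal C$ of limit solutions, all with $k\ne0$, such that:
\begin{itemize}
\item exactly one point $z_0\in\mathcal C$ has $\theta=0$, and $M(z_0)=\Pi_\infty$;
\item all but finitely many points of $\mathcal C$ are regular;
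\item $M$ is unbounded on $\mathcal C$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:branch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
Let $\mathcal U=\{x:\sup_{z\in\mathcal C}x^\top M(z)x<\infty\}$. This set is a subspace because $M(z)\succ0$, and it is proper because $M$ is unbounded. Fix $x_0\notin\mathcal U$. The function $x_0^\top M(z)x_0/x_0^\top\Pi_\infty x_0$ is continuous and unbounded on the connected set $\mathcal C$, and it equals $1$ at $z_0$. It therefore takes every value in $\mathcal I$. In particular, it takes a value in $\mathcal I$ at some regular point $z^\star=(K^\star,k^\star,\theta^\star)$ with $0<\theta^\star<1/2$. The corresponding gains $K^\star_+$ and $K_-^\star$ are distinct.

Since the maps~\eqref{eq:frozen} are invertible, the implicit function theorem gives smooth maps $\kappa_\pm(K,\tilde Q)$, defined near $(K^\star,Q)$, such that
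\[
\kappa_\pm=\Gamma_{A-BK}(\tilde Q+\kappa_\pm^\top\kappa_\pm),\qquad\kappa_\pm(K^\star,Q)=K_\pm^\star .
\]
The function $g(K)=\theta^\star\kappa_+(K,Q)+(1-\theta^\star)\kappa_-(K,Q)$ vanishes at $K^\star$. System~\eqref{eq:E} was obtained from~\eqref{eq:two} by solving a linear constraint and taking an invertible combination of the remaining equations. Hence the Jacobian of~\eqref{eq:two} with respect to $(K,K_+,K_-)$ is invertible at $z^\star$. The derivative of $g$ at $K^\star$ is a Schur complement of this Jacobian, so it is invertible too. Thus $g$ has Brouwer degree $\pm1$ on every sufficiently small ball $\mathcal B$ centered at $K^\star$.

Let $\mathcal N_+$ be any set of $s=\lceil\theta^\star N\rceil$ players, and define
\[
g_N(K)=\frac1N\sum_{i\in\mathcal N_+}\kappa_+(K,Q_i)+\frac1N\sum_{i\notin\mathcal N_+}\kappa_-(K,Q_i)-\frac KN .
\]
On $\mathcal B$ we have $g_N-g=O(\varepsilon+1/N)$, uniformly in $\mathcal N_+$ and in the weights $Q_i$. For small $\varepsilon$ and large $N$, the function $g_N$ therefore has a zero $K\in\mathcal B$. The gains $K_i=\kappa_\pm(K,Q_i)$ then sum to $K$ and satisfy~\eqref{eq:fne}, so they form a FNE.

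Choose first the radius of $\mathcal B$ small, and then $\varepsilon$ and $1/N_0$ small. The matrix $M$ of this FNE is then as close to $M(z^\star)$ as we wish. The optimal Community Cost differs from $Nx_0^\top\Pi_{N^2}x_0$ by a factor $1+O(\varepsilon)$, and $\Pi_{N^2}\to\Pi_\infty$. Consequently, $\varphi(\bK,x_0)\in\mathcal I$. Each $K_i$ is close to exactly one of $K_+^\star$ and $K_-^\star$, so different sets $\mathcal N_+$ give different FNE. For large $N$ we have $s\le N/2$, and there are $\binom Ns\ge(N/s)^s\ge2^{\theta^\star N}$ such sets.
\end{proof}

In the symmetric game, the equilibria counted for one interval may differ only by a relabeling of the players, as in the counts of~\cite{cbzN}. Disjoint intervals yield equilibria with different costs. Multiplicity also occurs in small populations, provided control is cheap.

\begin{theorem}[Multiplicity for a fixed population]\label{thm:fixed}
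Let Assumption~\ref{ass} hold. For every $N\ge3$, with at most $md$ exceptions, there is $\tau_0$ such that the symmetric game with state weight $\tau Q$ has at least $2^{N-2}$ FNE for all $\tau\ge\tau_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Local Properties under Best-Response Dynamics}\label{sec:BR}
Let $\BR(Y)$ be the optimal gain of a player whose opponents have total gain $Y$. It is the regulator gain of the controllable pair $(A-BY,B)$, and it is smooth in $Y$. We consider the dynamics
\begin{equation}\label{eq:BR}
K_i^{(t+1)}=\Big(1-\frac2N\Big)K_i^{(t)}+\frac2N\BR\Big(\sum_{j\ne i}K_j^{(t)}\Big),
\end{equation}
whose fixed points are the FNE. For $N=2$ this is the iteration studied in~\cite{cbz2}. For $N>2$ the damping compensates for the fact that all players react at once.

\begin{definition}
A FNE is locally attractive if the Jacobian of~\eqref{eq:BR} at that point is Schur. It is unstable if the Jacobian has an eigenvalue of modulus greater than one.
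\end{definition}

\begin{theorem}\label{thm:BR}
In the symmetric game, $\bK_{\rm s}$ is locally attractive for all sufficiently large $N$. If Assumption~\ref{ass} holds and $m=1$, then the FNE of the symmetric game in Theorem~\ref{thm:folk} can be chosen to be all unstable.
\end{theorem}
\begin{proof}
Perturb the opponents' total gain by $\delta$, and let $\delta K_i$ be the first-order change of the best response. Then $\delta F=-B(\delta+\delta K_i)$. Differentiating the Lyapunov equation and using $K_i=B^\top P_iF$ gives $\delta P_i=-\Ly_F(\delta^\top K_i+K_i^\top\delta)$. Differentiating $K_i=B^\top P_iF$ then gives
\[
\delta+\delta K_i=\mathcal M_i\delta:=(I+B^\top P_iB)^{-1}\big(\delta-\Gamma_F(\delta^\top K_i+K_i^\top\delta)\big).
\]
Let $h=1/N$. At $\bK_{\rm s}$ all the maps $\mathcal M_i$ equal a single map $\mathcal M$. The Jacobian of~\eqref{eq:BR} acts as $I-2h\mathcal M$ on perturbations that sum to zero, and as $-I+2(1-h)\mathcal M$ on perturbations common to all players. Both maps are Schur if the spectrum of $\mathcal M$ lies in the disc $|\nu-\frac12|<\frac12$.

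By~\eqref{eq:sandwich} and Lemma~\ref{lem:cheap}, $\Ps\to\Pi_\infty$ as $N\to\infty$. Hence $N\Ks=(hI+B^\top\Ps B)^{-1}B^\top\Ps A\to K_\infty$, so that $F\to F_\infty$ and $\Ks\to0$. Therefore $\mathcal M$ tends to multiplication by $(I+B^\top\Pi_\infty B)^{-1}$, whose spectrum lies in $(0,1)$. This proves the first claim.

For the second claim, perturb two players of $\mathcal N_+$ by $\delta$ and $-\delta$. Such perturbations form an invariant subspace of the Jacobian, which acts on it as $I-2h\mathcal M_+$, where $\mathcal M_+$ is the common map of these players. Let $P_+$ be their value matrix. At the limit solution $z^\star$ we have $K_+^\star=\alpha k^\star$ with $\alpha>1$, and~\eqref{eq:E2} gives
\[
\mathcal M_+k^\star=\frac{1-2\alpha}{1+B^\top P_+B}\,k^\star .
\]
This eigenvalue is negative. If the ball $\mathcal B$ is small enough, $\mathcal M_+$ still has an eigenvalue $\nu$ with negative real part at the FNE, and then $|1-2h\nu|>1$.
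\end{proof}

Under Assumption~\ref{ass} and for large $N$, the symmetric FNE is thus attractive while exponentially many other FNE exist. Local attractiveness no longer certifies uniqueness, as it does in~\cite{cbz2}.

\section{Value Function and Community Cost}\label{sec:cc}
\subsection{Efficiency of the symmetric equilibrium}
At any FNE of the symmetric game, $F=(I+NSM)^{-1}A$ and the mean gain is $\bar K=B^\top MF$. Averaging the Lyapunov equations therefore gives
\begin{equation}\label{eq:var}
M=\Phi(M)+\frac1N\sum_i(K_i-\bar K)^\top(K_i-\bar K).
\end{equation}
Disagreement among the players thus enters the Community Cost as an additional state weight.

\begin{theorem}\label{thm:cc}
In the symmetric game the following statements hold.
\begin{enumerate}
\item For all $x_0\ne0$, we have $\varphi(\bK_{\rm s},x_0)\le N^2/(2N-1)$. For fixed $(A,B,Q)$, this cost ratio tends to $1$ as $N\to\infty$.
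\item For every $N$ and every $r<N^2/(2N-1)$, there is a symmetric game in which all FNE have cost ratio greater than $r$.
\item Every FNE $\bK\ne\bK_{\rm s}$ satisfies
\[
\max_{x_0\neq0}\frac{CC(\bK,x_0)}{CC(\bK_{\rm s},x_0)}>\max\Big\{1,\ \max_{x_0\neq0}\frac{CC(\bK_{\rm s},x_0)}{CC(\bK,x_0)}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cc}.
\end{proof}

The price of stability is the infimum of the cost ratio over all FNE. Its supremum over symmetric games of all dimensions is therefore exactly $N^2/(2N-1)$, which equals $4/3$ for two players. The price of anarchy is the supremum of the cost ratio over all FNE. For a fixed system and $N\to\infty$, Theorems~\ref{thm:full}, \ref{thm:folk}, and~\ref{thm:cc} show that it tends to $1$ if $m=n$, and to $\infty$ if Assumption~\ref{ass} holds and $x_0\notin\mathcal U$.

\subsection{A three-player example}
Arbitrarily inefficient FNE already exist for three players controlling a pure delay. Let
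\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
Q=\tau\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix}.
\]
Take $K_i=[\,0\ \ g_i\,]$ and $f=-\sum_ig_i$, so that $F$ has eigenvalues $0$ and $f$. For $0<f<1$, the matrix $P_i$ differs from $Q$ only in its lower right entry $p_i$, which satisfies $(1-f^2)p_i=g_i^2+(2-f)\tau$. Condition~\eqref{eq:fne} reads $g_i=fp_i-\tau/2$. Eliminating $p_i$ yields
\[
g_i^2-\Big(\frac1f-f\Big)g_i+\tau\Big(2-\frac f2-\frac1{2f}\Big)=0 .
\]
Comparing the sum and the product of the roots shows that, for each $f\in(0,2-\sqrt3)$, a FNE is given by
\[
g_1=\frac2f-f,\qquad g_2=g_3=-\frac1f,\qquad\tau=\frac{2(2-f^2)}{f(1-4f+f^2)} .
\]
The two gains have opposite signs, whereas the hyperbolic gains of the scalar game have a positive product. From $x_0=(0,1)$, player $i$ pays $p_i=(g_i+\tau/2)/f$. As $f\to0$ we have $\tau\sim4/f$, $p_1\sim\tau^2/4$, and $p_2=p_3\sim\tau^2/16$. If nobody acted, each player would pay $2\tau$. Thus every player is worse off than under inaction, by an arbitrarily large factor.

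\section{Conclusions}
We studied symmetric discounted LQ games with a shared actuator in arbitrary dimension. The symmetric FNE exists, is unique, and can be computed by the Riccati recursion. In large populations it is asymptotically efficient and locally attractive. The rest of the scalar picture depends on full actuation. Underactuated systems generically have, for large $N$, exponentially many FNE in which two groups of players with the same objective act against each other, and these equilibria approximate every level of inefficiency.

Several questions remain. We have not treated the exceptional weights that violate Assumption~\ref{ass}, and our multiplicity results do not cover $N=2$. We also do not know whether, for large $N$, the symmetric FNE is the only attractive one.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:cheap}}\label{app:cheap}
The matrices $\Pi_c\succeq Q$ are nonincreasing in $c$, so they have a limit $\Pi_\infty\succ0$. The optimal gains $(c^{-1}I+B^\top\Pi_cB)^{-1}B^\top\Pi_cA$ tend to $K_\infty=(B^\top\Pi_\infty B)^{-1}B^\top\Pi_\infty A$. In the limit, $\Pi_\infty=Q+F_\infty^\top\Pi_\infty F_\infty$ and $B^\top\Pi_\infty F_\infty=0$. Hence $F_\infty$ is Schur and $\Gamma_{F_\infty}(Q)=0$.

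For uniqueness, let $F=A-BK$ be Schur, let $P=\Ly_F(Q)$, and suppose $B^\top PF=0$. Every Schur matrix $\hat F=A-B\hat K$ then satisfies $\hat F^\top P\hat F\succeq F^\top PF=P-Q$, so $P\preceq\Ly_{\hat F}(Q)$. Two gains with the stated property therefore have the same $P$, and both equal $(B^\top PB)^{-1}B^\top PA$.

Finally, the first variation of $\Ly_F(Q)$ at $K_\infty$ vanishes because $B^\top\Pi_\infty F_\infty=0$. The derivative of $\Gamma_F(Q)$ is thus the invertible map $\delta\mapsto-B^\top\Pi_\infty B\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Let $P\succ0$ be a fixed point of $\Phi$, and set $F=(I+NSP)^{-1}A$ and $\Ks=B^\top PF$. Then $F=A-NB\Ks$ and $P=Q+\Ks^\top\Ks+F^\top PF$, so $F$ is Schur. By Proposition~\ref{prop:fne}, the symmetric FNE correspond exactly to the positive definite fixed points of $\Phi$.

\emph{Bounds.} For $P\succ0$ we can write $\Phi(P)=Q+A^\top\Psi(P)^{-1}A$, where
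\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi(P)&=(P^{-1}+NS)(P^{-1}+S)^{-1}(P^{-1}+NS)\\
&=P^{-1}+(2N-1)S+(N-1)^2S(P^{-1}+S)^{-1}S .
\end{aligned}
\end{equation}
Since $0\preceq S(P^{-1}+S)^{-1}S\preceq S$, we obtain
\begin{equation}\label{eq:order}
\Ric_{N^2}(P)\preceq\Phi(P)\preceq\Ric_{2N-1}(P)\preceq\Ric_1(P).
\end{equation}
For $b\ge1$ we have $\Ric_1(b\Pi_1)\preceq b\Pi_1$. Hence $\Phi$ maps the compact set $\mathcal D_b=\{P:Q\preceq P\preceq b\Pi_1\}$ into itself. Choose $\rho\in(0,1)$ with $Q\succeq(1-\rho)b\Pi_1$. This choice does not involve $N$.

\emph{Contraction.} Let $\Lambda(P,\hat P)$ be the least $\lambda\ge1$ such that $\hat P\preceq\lambda P$ and $P\preceq\lambda\hat P$. Take $P,\hat P\in\mathcal D_b$ and $\lambda=\Lambda(P,\hat P)$. The first inequality gives $\hat P^{-1}\succeq\lambda^{-1}P^{-1}$. The second gives $(\hat P^{-1}+S)^{-1}\succeq\lambda^{-1}(P^{-1}+S)^{-1}$. By~\eqref{eq:Psi}, it follows that $\Psi(\hat P)\succeq\lambda^{-1}\Psi(P)$. Since $\Phi(P)-Q\preceq\rho\Phi(P)$, we get
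\[
\Phi(\hat P)\preceq\Phi(P)+(\lambda-1)(\Phi(P)-Q)\preceq\big(1+\rho(\lambda-1)\big)\Phi(P).
\]
Exchanging the roles of $P$ and $\hat P$ yields
\begin{equation}\label{eq:contract}
\Lambda(\Phi(P),\Phi(\hat P))-1\le\rho\,\big(\Lambda(P,\hat P)-1\big).
\end{equation}
On $\mathcal D_b$ we have $\Lambda\le1/(1-\rho)$ and $\|P-\hat P\|\le b\|\Pi_1\|(\Lambda(P,\hat P)-1)$. All orbits in $\mathcal D_b$ therefore converge to the same fixed point $\Ps$, geometrically and with constants independent of $N$. Every positive definite fixed point lies in $\mathcal D_b$ for large $b$, so $\Ps$ is the only one. By~\eqref{eq:order}, $\Ric_{N^2}(\Ps)\preceq\Ps\preceq\Ric_{2N-1}(\Ps)$. Iterating these order-preserving maps gives~\eqref{eq:sandwich}.

\emph{Finite horizon.} Suppose all players have the continuation value matrix $P\succeq0$. Each player's cost in the stage game is strictly convex in its own input, and the first-order conditions read $u_i=-B^\top Px^+$, where $x^+$ is the next state. They force $x^+=(I+NSP)^{-1}Ax$. The stage equilibrium is thus unique and symmetric, and its value matrix is $\Phi(P)$. Hence $P^{(\ell)}=\Phi^\ell(P^{(0)})$. By~\eqref{eq:order} and continuity, $Q\preceq P^{(1)}\preceq Q+A^\top P^{(0)}A$. So $P^{(1)}\in\mathcal D_b$ for some $b$ independent of $N$, and the estimate follows. \qed

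\subsection{Proof of Lemma~\ref{lem:mirror}}\label{app:mirror}
Call $(G,S_1)$ admissible if it satisfies the hypotheses of the lemma. Let $X\succ0$ be any solution of~\eqref{eq:mirror}.

\emph{Nondegeneracy.} Replace $(G,S_1,\Delta)$ by $(X^{1/2}GX^{-1/2},X^{1/2}S_1X^{1/2},X^{-1/2}\Delta X^{-1/2})$, and then change the orthonormal basis. We may thus assume that $X=I$ and $S_1=\operatorname{diag}(s_j)$. Equation~\eqref{eq:mirror} now says that $O=(I+S_1)^{1/2}G$ is orthogonal. The linearized equation becomes
\[
(O\Delta O^\top)_{jl}=\frac{1+s_j+s_l}{\sqrt{(1+s_j)(1+s_l)}}\,\Delta_{jl}.
\]
The factor on the right is at least one, with equality only if $s_j=s_l=0$. Comparing Frobenius norms gives $S_1\Delta=\Delta S_1=0$. Then $\Delta=G^\top\Delta G$, and $\Delta=0$ because $G$ is Schur.

\emph{Bounds.} Return to the original coordinates and let $Y=X^{-1}$. Inverting~\eqref{eq:mirror} gives
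\[
GYG^\top=Y(Y+S_1)^{-1}Y=Y-S_1+S_1(Y+S_1)^{-1}S_1\succeq Y-S_1 .
\]
Hence $X^{-1}\preceq\sum_{t\ge0}G^tS_1(G^\top)^t$. Taking determinants in~\eqref{eq:mirror} gives $\det(I+S_1X)=(\det G)^{-2}$. The eigenvalues of $S_1X$ are nonnegative, so $\tr(S_1X)\le(\det G)^{-2}$. Since $G^\top XG\preceq X$, it follows that
\[
\tr\Big(X\sum_{t=0}^{d-1}G^tS_1(G^\top)^t\Big)\le d\,(\det G)^{-2},
\]
and the sum is positive definite by controllability. The solutions therefore stay in a compact subset of the positive definite cone, locally uniformly over admissible pairs.

\emph{Counting.} By these bounds and the implicit function theorem, the number of positive definite solutions is finite and locally constant on the set of admissible pairs, and the solutions vary continuously. Any admissible pair can be joined, through admissible pairs, to a pair $(O/2,I)$ with $O$ orthogonal. Indeed, first move $S_1$ linearly to $I$. Then scale $G$ until $\|G\|<1$. Finally, in the polar decomposition $G=OU$, move $U$ linearly to $I/2$.

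For the pair $(O/2,I)$, the equation is $4X=O^\top(X+X^2)O$. The smallest and the largest eigenvalue of $X$ both satisfy $4x=x+x^2$, so $X=3I$ is the only positive definite solution. The number of solutions is therefore always one. \qed

\subsection{Proof of Proposition~\ref{prop:branch}}\label{app:branch}
\emph{Step 1: coordinates.} Write $x=Q^{-1}B_\perp^\top(B_\perp Q^{-1}B_\perp^\top)^{-1}y+Bv$, so that $y=B_\perp x$. In the coordinates $(y,v)$ we have
\[
B=\begin{bmatrix}0\\I\end{bmatrix},\qquad
Q=\begin{bmatrix}Q_y&0\\0&Q_v\end{bmatrix},\qquad
A=\begin{bmatrix}A_1&B_1\\ *&*\end{bmatrix},
\]
where $A_1=B_\perp AQ^{-1}B_\perp^\top(B_\perp Q^{-1}B_\perp^\top)^{-1}$ is invertible by Assumption~\ref{ass}. The pair $(A_1,B_1)$ is controllable by the Hautus test. Let $C=[\,A_1\ \ B_1\,]$, let $C^\dagger$ be a right inverse of $C$, and let $S_1=B_1B_1^\top$. Note that $CB=B_1$, and that $C$ is the first block row of every closed-loop matrix.

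\emph{Step 2: structure of limit solutions.} Let $z$ be a limit solution and let $M=M(z)\succ0$. Equation~\eqref{eq:E1} says that $B^\top MF=0$. The second block row of $F$ is therefore $-DC$ for some matrix $D$. Thus
\[
F=TC,\qquad T=\begin{bmatrix}I\\-D\end{bmatrix},\qquad G:=CT=A_1-B_1D .
\]
The matrix $G$ has the same nonzero eigenvalues as $F$, so it is Schur. The pair $(G,B_1)$ is controllable. Since $CF^t=G^tC$, we have
\begin{equation}\label{eq:reduce}
\Gamma_F(C^\top WC)=B_1^\top\Ly_G(W)GC\qquad\text{for all }W.
\end{equation}
Every value of $\Gamma_F$ lies in the space $\mathcal V=\{\bar kC:\bar k\in\R^{m\times d}\}$. In particular, \eqref{eq:E2} gives $k=\bar kC$. Consequently, $M=Q+C^\top HC$ with $H=\eta\bar k^\top\bar k+T^\top MT$. The identity $B^\top MT=0$ reads $Q_vD=B_1^\top HG$, and hence
\begin{equation}\label{eq:inv}
(I+B_1Q_v^{-1}B_1^\top H)\,G=A_1 .
\end{equation}
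It follows that $G$ is invertible, so Lemma~\ref{lem:mirror} applies to $(G,S_1)$.

Set $X=\Ly_G(\bar k^\top\bar k)$. By~\eqref{eq:reduce}, equation~\eqref{eq:E2} is equivalent to $\bar k=B_1^\top XG$. Substituting this into the Lyapunov equation of $X$ shows that $X$ solves~\eqref{eq:mirror}. Conversely, every symmetric solution $X$ of~\eqref{eq:mirror} gives the solution $k=B_1^\top XGC$ of~\eqref{eq:E2}. The matrices $G=CFC^\dagger$, $\bar k=kC^\dagger$, and $X$ are continuous rational functions of $z$.

Let $\mathcal Z$ be the semialgebraic set of limit solutions with $X\succ0$. On $\mathcal Z$ we have $k\ne0$. If $\theta=0$, then $\eta=0$, and~\eqref{eq:E1} is equivalent to $K=K_\infty$ by Lemma~\ref{lem:cheap}. Since $(K_\infty,0,0)$ is a limit solution, the structure above applies to $F_\infty$. By Lemma~\ref{lem:mirror}, $\mathcal Z$ thus contains exactly one point $z_0$ with $\theta=0$, and $M(z_0)=\Pi_\infty$.

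\emph{Step 3: $z_0$ is regular.} At $z_0$ we have $K_-=0$ and $K_+=k$. The map~\eqref{eq:frozen} for $K_-$ is the identity. Suppose that $\delta=\Gamma_F(\delta^\top k+k^\top\delta)$. Then $\delta=\bar\delta C$, and~\eqref{eq:reduce} gives $\bar\delta=B_1^\top\Delta G$ with $\Delta=\Ly_G(\bar\delta^\top\bar k+\bar k^\top\bar\delta)$. Thus $\Delta$ solves the linearized equation of Lemma~\ref{lem:mirror}, so $\Delta=0$ and $\delta=0$. The map~\eqref{eq:frozen} for $K_+$ is therefore invertible.

This map is also the derivative of~\eqref{eq:E2} with respect to $k$. At $\theta=0$, equation~\eqref{eq:E1} does not involve $k$, and its derivative with respect to $K$ is invertible by Lemma~\ref{lem:cheap}. The Jacobian of~\eqref{eq:E} is thus block triangular and invertible.

\emph{Step 4: the sets $\{z\in\mathcal Z:\tr M(z)\le c\}$ are compact.} Let $(z_j)$ be a sequence in such a set. From $M_j\succeq Q+F_j^\top M_jF_j\succeq F_j^\top QF_j$ we see that the closed-loop matrices are bounded, and hence so are the total gains. Pass to a subsequence along which these gains and the $M_j$ converge. The limits satisfy $M\succeq Q+F^\top MF$, so $F$ is Schur.

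The matrices $H_j=(C^\dagger)^\top(M_j-Q)C^\dagger$ converge as well. Hence the limit $G$ satisfies~\eqref{eq:inv} and is invertible. It is also Schur and of the form $A_1-B_1D$. By Lemma~\ref{lem:mirror}, $X_j\to X\succ0$, and so $k_j\to k=B_1^\top XGC\ne0$. The inequality $\eta_jk_j^\top k_j\preceq M_j$ now shows that $\eta_j$ is bounded. Thus $\theta_j$ stays away from $1/2$, and a further subsequence of $(z_j)$ converges to a point of $\mathcal Z$.

\emph{Step 5: continuation.} We use the following facts from real algebraic geometry~\cite[Chs.~2 and~9]{bcr}; for (c), see also~\cite[Lemma~3.3]{milnor}.
\begin{itemize}
\item[(a)] A semialgebraic set and its Zariski closure have the same dimension.
\item[(b)] A proper algebraic subset of an irreducible real algebraic curve is finite.
\item[(c)] A real algebraic curve has an even number of half-branches at each of its points.
\item[(d)] A compact semialgebraic set of dimension one is homeomorphic to a finite graph.
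\end{itemize}
By Step~3, the solutions of~\eqref{eq:E} with $h=0$ in a small box around $z_0$ form an analytic semialgebraic arc. This arc is parametrized by $\theta$ in an interval around $0$. Let $\mathcal A$ be its Zariski closure, which is a curve by~(a). If a product of polynomials vanishes on an analytic arc, then so does one of the factors. Hence $\mathcal A$ is irreducible.

The equations~\eqref{eq:E} and the three determinants that define regularity are rational in $z$. Their denominators can be taken to be powers of $(1-2\theta)\det(I-F\otimes F)$, which is nonzero when $F$ is Schur and $\theta<1/2$. The numerators of the equations vanish on $\mathcal A$. The numerators of the determinants do not vanish at $z_0$, so by~(b) they have finitely many zeros on $\mathcal A$.

Let $\mathcal C$ be the connected component of $z_0$ in $\mathcal A\cap\mathcal Z$. The first two claims of the proposition follow. The conditions that $F$ be Schur, $0<\theta<1/2$, and $X\succ0$ are open. Near each of its points other than $z_0$, the set $\mathcal C$ therefore coincides with $\mathcal A$, and by~(c) it has an even number of half-branches there. At $z_0$ it has exactly one, namely the part of the initial arc with $\theta\ge0$.

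If $\mathcal C$ were compact, then by~(d) it would be a finite graph with exactly one vertex of odd degree, which is impossible. So $\mathcal C$ is not compact. Since $\mathcal C$ is closed in $\mathcal Z$, Step~4 shows that $\tr M$ is unbounded on $\mathcal C$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
We use Step~2 of Appendix~\ref{app:branch} with $F=F_\infty$, together with standard properties of the Brouwer degree~\cite{deimling}. The linear map $\mathcal Tk=\Gamma_{F_\infty}(K_\infty^\top k+k^\top K_\infty)$ takes values in $\mathcal V$, so it has at most $md$ nonzero eigenvalues. Let $N\ge3$ not be one of them, set $h=1/N$, and define
\[
e_0(k)=k-h\mathcal Tk-\Gamma_{F_\infty}(k^\top k).
\]
The origin is a zero of $e_0$ with invertible derivative.

Since $k-e_0(k)\in\mathcal V$, all zeros of $e_0$ lie in $\mathcal V$. By the reduction property, the degree of $e_0$ on a ball equals that of its restriction to $\mathcal V$. On $\mathcal V$, the quadratic term vanishes only at the origin. Indeed, let $k=\bar kC$ and $\Gamma_{F_\infty}(k^\top k)=0$. By~\eqref{eq:reduce} and the invertibility of $G$, we get $B_1^\top\Ly_G(\bar k^\top\bar k)B_1=0$. Hence $\bar kG^tB_1=0$ for all $t$, and $\bar k=0$ by controllability. On a large sphere in $\mathcal V$, the map $e_0$ is thus homotopic to its quadratic part through maps without zeros. The quadratic part is an even map, and an even map has even degree. So $e_0$ has even degree on a large ball $\mathcal B$ centered at the origin.

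Fix an integer $1\le s<N/2$, and let $\theta=s/N$ and $\mu=1/\tau$. With the state weight $\tau Q$, equation~\eqref{eq:E1} becomes
\[
\Gamma_F(Q)=\mu\big(hK-\Gamma_F(h^2K^\top K+\eta k^\top k)\big).
\]
By Lemma~\ref{lem:cheap}, this equation has a smooth solution $K(k,\mu)$ for $k$ in the closure of $\mathcal B$ and small $\mu$, with $K(k,0)=K_\infty$. Substituting it into~\eqref{eq:E2} gives an equation $e_\mu(k)=0$, where $e_\mu(0)=0$ and $e_\mu\to e_0$ in $C^1$ as $\mu\to0$. For small $\mu$, the degree of $e_\mu$ on $\mathcal B$ is even, while the origin has index $\pm1$. Hence $e_\mu$ has a zero $k\ne0$.

By Lemma~\ref{lem:two}, each set of $s$ players is then the minority group of a FNE with two distinct gains. Counting these FNE for all $1\le s<N/2$, together with $\bK_{\rm s}$, gives at least $\sum_{0\le s<N/2}\binom Ns\ge2^{N-2}$ distinct FNE. \qed

\subsection{Proof of Theorem~\ref{thm:cc}}\label{app:cc}
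\emph{Statement 1.} The stage cost $x^\top Qx+|u|^2/(2N-1)$ is at most $N^2/(2N-1)$ times the stage cost $x^\top Qx+|u|^2/N^2$. Hence $\Pi_{2N-1}\preceq\frac{N^2}{2N-1}\Pi_{N^2}$. Both claims now follow from~\eqref{eq:sandwich} and Lemma~\ref{lem:cheap}.

\emph{Statement 2.} Take $n=m=1$, $A=a>1$, $B=1$, and $Q=q$. By~\eqref{eq:var}, every FNE satisfies $(1+NM)^2/(1+M)>a^2$. The left side is increasing in $M\ge0$, equals $1$ at $M=0$, and has slope $2N-1$ there. Therefore $M\ge(1-o(1))(a^2-1)/(2N-1)$ as $a\downarrow1$, uniformly in $q$. On the other hand, $\Pi_{N^2}\to(a^2-1)/N^2$ as $q\downarrow0$. It suffices to choose $a$ close to $1$ and then $q$ small.

\emph{Statement 3.} Choose $b$ with $M,\Ps\in\mathcal D_b$, and let $\lambda=\Lambda(M,\Ps)$. This number is the larger of the two maxima over $x_0$ in the statement. If $\lambda=1$, then $M=\Ps$, and~\eqref{eq:var} forces all gains to coincide, contrary to $\bK\ne\bK_{\rm s}$. Hence $\lambda>1$. By~\eqref{eq:contract} and~\eqref{eq:var},
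\[
\Ps=\Phi(\Ps)\preceq\big(1+\rho(\lambda-1)\big)\Phi(M)\preceq\big(1+\rho(\lambda-1)\big)M .
\]
The maximum of $CC(\bK_{\rm s},x_0)/CC(\bK,x_0)$ is thus smaller than $\lambda$. The other maximum must then equal $\lambda$, which proves the claim. \qed

\end{document}
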